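# Samples Are As Good As the Dictionary: Learning from Random Sparse ±1 Signals in Polynomial Time under a Robust Spark Condition

Claude

*Autonomous unpublished manuscript*

## Highlights

We study sparse coding when the dictionary is **unknown**. The codes have i.i.d. symmetric entries in $\{0,\pm1\}$, with $s$ nonzeros on average. We give an algorithm that:

- recovers **every atom** of an $N\times M$ dictionary to accuracy $\epsilon$ from unlabeled, nearly noiseless measurements, in time $\mathrm{poly}(N,M)$;
- needs **no incoherence**, only that every $\mathrm{poly}(s,\log(NM/\epsilon))$ atoms have least singular value at least $\epsilon$;
- therefore allows **exponentially close atoms**, at distance $\exp(-N^{c})$, and sparsity up to $N^c$, for a small absolute constant $c>0$.

## Introduction to Blind Sparse Coding

**Problem:** We observe independent copies of
$$\mathbf b=\mathbf D\mathbf x+\mathbf e,$$
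where $\mathbf x$ is sparse and $\mathbf D\in\mathbb R^{N\times M}$ has columns (*atoms*) $\mathbf d_1,\dots,\mathbf d_M$. Neither $\mathbf D$ nor $\mathbf x$ is revealed. We want $\mathbf D$, and a decoder that maps a new $\mathbf b$ to its $\mathbf x$.

**ALISTA:** LISTA [1] fits a thresholding network to labeled examples. Liu, Chen, Wang and Yin [2] showed that its weight matrices can instead be computed from $\mathbf D$ without losing linear convergence. Their guarantee requires small generalized mutual coherence. Their robust variant treats a perturbed dictionary, which is supplied as an input.

**Coherent dictionaries:** Xin et al. [3] showed that learned weights can offset some forms of coherence. Chandrasekaran, Meka and Stavropoulos [4] obtained efficient prediction bounds for arbitrary designs and random supports. In both works the dictionary is known.

**Unknown dictionaries:** A *spark condition*, namely linear independence of every $2s$ atoms, makes the dictionary identifiable from suitable $s$-sparse data [5, 6]. The efficient algorithms that we know of assume more.

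- They require an invertible dictionary [7], incoherence [8, 9], or restricted isometry [10].
- Sum-of-squares methods [11] allow coherent atoms. They assume a spectral-norm bound, and the exponent of their running time grows with the accuracy.
- Tensor methods [12, 13] need no sparsity. They require a tensor power of the dictionary to be well conditioned.
- Bhaskara and Tai [14] drop incoherence and return a different, larger dictionary. Its codes have sparsity polynomial in $1/\epsilon$.

**Issues:** Identifiability needs only independence of small sets of atoms, whereas these recovery algorithms need good geometry. Is independence of small sets enough for efficient learning?

## Our Contributions

Both results assume the random $\{0,\pm1\}$ model and small noise.

- For **every** dictionary, we train a threshold encoder from unlabeled samples. Its error bound halves at each stage. On most signals its output is the sum of the outputs for the individual atoms (Theorem 1).
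- Under a robust spark condition of order $\mathrm{poly}(s,\log(NM/\epsilon))$, we use this encoder to recover all atoms and to decode most new signals exactly (Theorem 2).

These are complexity results. The exponents are large and unoptimized, and we report no experiments. On incoherent dictionaries, earlier methods tolerate larger sparsity and more general coefficients.

## From ALISTA to a Blind Encoder

**Model:** All atoms have norm at most $1$. The entries of $\mathbf x$ are independent, with
$$\mathbb P(x_j=1)=\mathbb P(x_j=-1)=p/2,\qquad \mathbb P(x_j=0)=1-p,\qquad p=s/M,\quad s\ge1.$$
Write $S=\operatorname{supp}\mathbf x$. The pairs $(\mathbf x,\mathbf e)$ are i.i.d. across samples. The noise may depend on $\mathbf x$ and satisfies $\|\mathbf e\|\le\sigma$. The learner knows $M$ and $s$. We count real arithmetic operations and allow symmetric eigendecompositions.

**Parameters:** Let $K$ be the number of stages. Take an integer $h\ge C_0(s+K+\log(NM))$, where $C_0$ is a large absolute constant. Then $e^{-h}$ is smaller than every fixed inverse power of $hNM$ that occurs below, and $\mathbb P(|S|\ge h)\le e^{-h}$. Set
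$$a=h^{-2},\quad \tau=h^{-3},\quad L=h^9,\quad V=h^{-66},\quad \eta=h^{-140},\quad q=\eta p,\quad T=\Big\lceil \frac{hL}{qV}\Big\rceil .$$
The **mass** of a set $J$ of atoms is $p|J|$. It bounds the probability that $S$ meets $J$.

**Encoder:** Start with residual $\mathbf R=\mathbf b$ and projector $\Pi=\mathbf I$. Stage $k=1,\dots,K$ works at scale $\rho=2^{-k}$. If $\|\mathbf R\|>3h\rho$ at the start of the stage, the encoder *gives up* and sets $\mathbf R=0$. The stage then applies a fixed sequence of operations of two kinds.

- A *projection* has a unit vector $\mathbf u\in\operatorname{range}\Pi$. It sets $\Pi\leftarrow\Pi-\mathbf u\mathbf u^T$ and $\mathbf R\leftarrow\Pi\mathbf R$.
- *Neuron* $t$ has a unit vector $\mathbf c_t\in\operatorname{range}\Pi$ and a threshold $\theta_t\ge\tau$. It computes
$$Z=\langle\mathbf c_t,\mathbf R\rangle/\rho,\qquad o_t=\operatorname{sign}(Z)\,\mathbf 1\{|Z|\ge\theta_t\},\qquad \mathbf R\leftarrow\mathbf R-\tau\rho\,o_t\mathbf c_t.\tag{1}$$

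We call $\mathbf o(\mathbf b)=(o_t)_t$ the **code** of $\mathbf b$, and $\mathbf w_j=\mathbf o(\mathbf d_j)$ the **codeword** of atom $j$.

Each firing lowers $\|\mathbf R\|^2$ by at least $\tau^2\rho^2$. Hence $\|\mathbf R\|\le3h\rho$ throughout a stage, and every code has at most $9Kh^2/\tau^2\le L$ nonzero entries.

**Training:** Below, $\mathbf R$ is the residual of a fresh sample under the encoder built so far. In each stage, repeat these steps.

1. *Remove heavy directions.* Estimate $\mathbb E\mathbf R\mathbf R^T/\rho^2$ within $\eta/4$ in operator norm. If the estimate has an eigenvalue above $\eta/2$, project out its eigenvector. Otherwise, if $\Pi(\sum_t\mathbf c_t\mathbf c_t^T)\Pi$ has an eigenvalue above $\eta T$, project out that eigenvector. Repeat until neither rule applies.
2. *Find a direction.* Normalize the nonzero residuals of $\lceil5h/p\rceil$ fresh samples. For each resulting vector $\mathbf c$, put $Z=\langle\mathbf c,\mathbf R\rangle/\rho$ and estimate $\mathbb P(|Z|\ge a)$ within $p/20$. Choose any $\mathbf c$ whose estimate is at least $p/10$. If there is none, end the stage.
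3. *Draw a threshold.* Let $f(z)=e^{\lambda\min(|z|,a)}-1$. Choose $\lambda\in[1/a,\log(1/q)/a]$ with $V\le\mathbb Ef(Z)\le2V$. Append a neuron with direction $\mathbf c$ and a threshold drawn from
$$\mathbb P(\theta\le z)=q\,(f(z)-f(\tau))_+\qquad(z\ge0),\tag{2}$$
where the remaining probability is placed at $\theta=\infty$.

Each threshold is drawn once and then used for all inputs. Training aborts if it reaches $T$ neurons or $h^{144}$ projections.

**Theorem 1 (Additive codes for every dictionary)** *Assume the model above, with $\sigma\le h^{-70}2^{-K}$. Training uses $\mathrm{poly}(N,M,h)$ samples and operations. With probability at least $1-5/h$, the run is "good": it does not abort, and there is a set of "live" atoms with properties (a)–(c).*

*Call a sample clean if $|S|\le h$, all atoms in $S$ are live, their codewords have disjoint supports, and $\mathbf o(\mathbf b)=\sum_jx_j\mathbf w_j$.*

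*(a) A fresh sample is clean with probability at least $1-h^{-43}$. For every live $j$, $\mathbb P(\text{clean}\mid j\in S)\ge0.8$. The atoms that are not live have mass at most $h^{-43}$.*

*(b) The encoder does not give up on live atoms or clean samples. After stage $k$, their residuals have norm at most $2^{-k}$ and $2h\,2^{-k}$, respectively.*

*(c) For every neuron, the live atoms that fire it have mass at most $h^{-63}$.*

*Moreover, for each fixed $j$, the probability that the run is good and $j$ is not live is at most $h^{-45}$.*

**Theorem 2 (Dictionary recovery without incoherence)** *There is an absolute constant $C_1$ with the following property. Assume the model above. Let $0<\epsilon\le\gamma\le1$, let $h\ge C_1(s+\log(NM/\epsilon))$ be an integer, and put $r=h^{220}$. Suppose that $M\ge r$, that $\sigma\le\epsilon/r$, and that*
$$\|\mathbf D\mathbf z\|\ge\gamma\|\mathbf z\|\quad\text{for every $r$-sparse }\mathbf z.\tag{3}$$
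*Given $h,\gamma,\epsilon$, an algorithm using $\mathrm{poly}(N,M)$ unlabeled samples and operations returns the following with probability at least $1-1/M$:*

*(a) a matrix $\widehat{\mathbf D}$ with $M$ columns such that, after a signed permutation, $\max_j\|\widehat{\mathbf d}_j-\mathbf d_j\|\le\epsilon$;*

*(b) a polynomial-time decoder that recovers a fresh $\mathbf x$ exactly, in the same labeling, with probability at least $1-h^{-5}$.*

Theorem 1 gives linear convergence in the number of stages, although a stage may contain polynomially many neurons. In Theorem 2, conditioning enters the order $r$ only through $\log(1/\epsilon)$, and one may take $\epsilon=\gamma$. This permits extremely small perturbations in the model used by Robust ALISTA.

**Corollary 3 (Perturbed dictionaries)** *Let $\mathbf D_0$ be any $N\times M$ matrix with $M\ge N$ and column norms at most $1/2$. Let $\mathbf D=\mathbf D_0+\mathbf G$, where $\mathbf G$ has i.i.d. $\mathcal N(0,\nu^2/N)$ entries and $0<\nu\le1/4$. Assume the coefficient model above, with $\epsilon\le\nu/N$, $\sigma\le\epsilon/N$ and $s+\log(M/\epsilon)\le N^{1/250}$. For large $N$, the conclusions of Theorem 2 hold with probability $1-e^{-\Omega(N)}$ over $\mathbf G$.*

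**Comparison of Assumptions:**

| Method | $\mathbf D$ given? | Condition on $\mathbf D$ | Efficient? |
|---|---|---|---|
| ALISTA [2] | yes | small generalized coherence | yes |
| Identifiability [5, 6] | no | spark condition of order $2s$ | not shown |
| Clustering and gradient methods [8, 9] | no | incoherence | yes |
| Tensor methods [12, 13] | no | well-conditioned tensor power | yes |
| Theorem 2 ($\pm1$ coefficients) | no | robust spark condition (3) | yes |

**Origins of the Tools:** Update (1) is a quantized matching pursuit [15]. Setting aside a few troublesome directions is used in [4, 16]. Exponentially distributed cutoffs are familiar from low-diameter decompositions [17]. Finding an atom through samples that share it is the idea of [8], which we apply to codes.

## End-to-End Dictionary Recovery

**Motivation:** The encoder turns a sum of coherent atoms into a disjoint union of codewords. It remains to split this union, restore the directions that were projected out, and find the atoms that were missed.

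A *pattern* is a vector with entries in $\{0,\pm1\}$ indexed by neurons. We identify $A$ with $-A$ and fix one representative. A pattern *occurs* in a code if the code equals $\pm A$ on $\operatorname{supp}A$.

Set
$$K=\lceil\log_2(h^{111}/\epsilon)\rceil,\qquad \rho_*=2^{-K},\qquad \kappa=h^{54},\qquad B=h^{20}.$$
One *run* trains an encoder and then performs four steps, always with fresh samples.

**Step A (Candidates):** For each of $\lceil2h/p^2\rceil$ pairs $(\mathbf b,\mathbf b')$, restrict $\mathbf o(\mathbf b)$ to $\operatorname{supp}\mathbf o(\mathbf b')$. These patterns are the *candidates*.

Let $u(A)$ be the probability that the supports of $\kappa$ independent codes together cover $\operatorname{supp}A$. Estimate $u(A)$ within $B\kappa p$. A nonzero candidate is *rare* if its estimate is at most $2B\kappa p$.

**Step B (Parser):** For a list $\mathcal L$ of patterns, define
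$$\Psi(\mathcal L)=\mathbb E\sum_t\max\big\{|\operatorname{supp}A|:\ A\in\mathcal L\text{ occurs in }\mathbf o(\mathbf b),\ A_t\ne0\big\},$$
with $\max\emptyset=0$. Start from the empty list. Add rare candidates one at a time, as long as one has estimated gain at least $p/4$. Gains are estimated within $p/8$.

The *parser* takes a code and finds the listed patterns that occur in it and have inclusion-maximal support among those occurring. It returns their signs as a vector $\widehat{\mathbf x}\in\{0,\pm1\}^{\mathcal L}$. If there are more than $h$ such patterns, it returns $0$.

**Step C (Regression):** Start with $\mathbf g_A=0$ for $A\in\mathcal L$. For $\beta=1,\frac12,\dots,2^{1-K}$, update simultaneously
$$\mathbf g_A\leftarrow\mathbf g_A+\frac1p\,\mathbb E\Big[\widehat x_A\operatorname{clip}_{2h\beta}\Big(\mathbf b-\sum_{A'}\widehat x_{A'}\mathbf g_{A'}\Big)\Big].\tag{4}$$
Here $\operatorname{clip}_{2h\beta}$ is projection onto the Euclidean ball of radius $2h\beta$. The expectation is estimated within $p\beta/8$.

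Then estimate $\mathbb P(\widehat x_A\ne0)$ within $p/4$. Let $\mathcal L'$ consist of the patterns whose estimate is at least $p/2$.

**Step D (Completion):** Put $m=\lceil h^{-4}/p\rceil$ and draw $\lceil8hm/p\rceil$ samples. Do the following for each candidate $A$, rare or not.

1. For each sample in whose code $A$ occurs, erase $\operatorname{supp}A$ and parse the rest with $\mathcal L'$. Form $\mathbf v(\mathbf b)=\mathbf b-\sum_{A'}\widehat x_{A'}\mathbf g_{A'}$.
2. For each such sample $\mathbf b_0$, collect those with $\mathbf v(\mathbf b)$ within $4h\rho_*$ of $\pm\mathbf v(\mathbf b_0)$. Greedily choose a maximal subcollection whose parses have pairwise disjoint supports.
3. Output $\mathbf v(\mathbf b_0)$ if this subcollection has at least $m$ members and $\|\mathbf v(\mathbf b_0)\|\ge\gamma/2$.

**Voting:** Perform $h$ independent runs. Keep an output if more than half of the runs have an output within $12h\rho_*$ of it, up to sign. The columns of $\widehat{\mathbf D}$ are a maximal set of kept vectors that are pairwise more than $36h\rho_*$ apart, up to sign.

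## Proof of Theorem 1

Every estimate in this paper concerns a variable that is polynomially bounded after division by the current scale. Each is needed only to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many samples make each estimate fail with probability at most $e^{-h}$.

We stop the analysis at the first *sampling failure*. This means an inaccurate estimate, or the missed direction described in Lemma 6. A sampling failure occurs with total probability at most $1/h$.

### The training procedure

**Lemma 4** *Before a sampling failure, Step 3 is feasible and fewer than $h^{144}$ projections are made. The probability of reaching $T$ neurons before such a failure is at most $2/h$. At all times,*
$$\Big\|\sum_t\mathbf c_t\mathbf c_t^T\Big\|\le2h^2\eta T.\tag{5}$$

*Proof.* After Step 1 we have $\mathbb E|Z|\le\sqrt\eta$. At $\lambda=1/a$ this gives $\mathbb Ef(Z)\le2\lambda\sqrt\eta<V$. At $\lambda=\log(1/q)/a$ we have $\mathbb Ef(Z)\ge(p/20)(1/q-1)>2V$. The derivative in $\lambda$ is at most $a/q$, so a grid of polynomial size contains a suitable $\lambda$. Also $qf\le1$, so (2) defines a distribution.

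Since $\log(1/q)\le h$, we have $\lambda\le h^3$ and $1/h\le\lambda\tau\le1$. It follows that, for every $z$,
$$qf(z)\le\mathbb P_\theta(\theta\le|z|)+2q\lambda|z|.\tag{6}$$
A new neuron therefore fires on a fresh sample with probability at least $q(V-2\lambda\sqrt\eta)\ge qV/2$, averaged over $\theta$. Every sample fires at most $L$ neurons. So the expected number of neurons is at most $2L/(qV)$, and Markov's inequality gives the bound $2/h$.

Within a stage, $\mathbb E\|\mathbf R\|^2/\rho^2$ is nonincreasing and at most $9h^2$. Each projection of the first kind lowers it by at least $\eta/4$. Each projection of the second kind lowers $\operatorname{tr}(\Pi\sum_t\mathbf c_t\mathbf c_t^T)$ by at least $\eta T$. The number of projections is thus at most $(36Kh^2+1)/\eta<h^{144}$.

For (5), we use the Rademacher–Menshov dyadic decomposition. Let $\Pi_t$ be the projector at neuron $t$, and set $\Pi_t=0$ after the last neuron. Consider the block matrix with blocks $\mathbf c_i^T(\Pi_t-\Pi_{t+1})$, indexed by $(i,t)$. It is upper triangular, and its squared norm is the left side of (5).

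For every $l$, the corner $i\le l\le t$ has squared norm
$$\Big\|\Pi_l\sum_{i\le l}\mathbf c_i\mathbf c_i^T\,\Pi_l\Big\|\le\eta T+1\le2\eta T.$$
Repeated bisection of the index interval splits the triangle into its diagonal and at most $\lceil\log_2T\rceil$ levels. Each of these pieces is a direct sum of submatrices of corners. The norm is therefore at most $(1+\lceil\log_2T\rceil)\sqrt{2\eta T}\le h\sqrt{2\eta T}$. ∎

### Live atoms

Let $\mathbf r_j$ be the current residual on input $\mathbf d_j$. Initially all atoms are live. At intermediate times, "clean" refers to the neurons built so far and to the atoms currently live.

Neuron $t$ *errs* on a sample if two atoms of $S$ fire it, or if $o_t(\mathbf b)\ne\sum_jx_jw_{j,t}$. Once $\theta_t$ is drawn, define the following probability over a fresh sample:
$$H_j(t)=\mathbb P(\text{clean just before neuron $t$, and $t$ errs}\mid j\in S).$$
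Atom $j$ ceases to be live when $\sum_tH_j(t)$ exceeds $1/10$.

Put $\Delta=p\sum_j\sum_tH_j(t)$. We also stop the analysis as soon as $\Delta>h^{-44}$. Until then, the atoms that are not live have mass at most $10\Delta$.

No neuron errs on a sample with $S=\emptyset$, because $\sigma<\tau\rho$. Considering the first error on a sample therefore gives
$$\mathbb P(\text{not clean})\le11\Delta+e^{-h},\qquad \mathbb P(\text{clean}\mid j\in S)\ge0.9-10\Delta-e^{-h}\ge0.8\tag{7}$$
for every live $j$.

We maintain the invariant that live atoms satisfy $\|\mathbf r_j\|\le2\rho$. It holds in the first stage. While it holds, the encoder gives up on neither live atoms nor clean samples, and clean samples satisfy
$$\mathbf R=\sum_jx_j\mathbf r_j+\Pi\mathbf e.\tag{8}$$

**Lemma 5** *For every fixed unit vector $\mathbf c$ and live atom $j$,*
$$\mathbb P\big(\text{clean and }|\langle\mathbf c,\mathbf R\rangle|\ge|\langle\mathbf c,\mathbf r_j\rangle|-\sigma\ \big|\ j\in S\big)\ge1/5.$$

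*Proof.* The sum $\sum_{l\ne j}x_l\langle\mathbf c,\mathbf r_l\rangle$ is symmetric and independent of $x_j$. With probability at least $1/2$, adding it to $x_j\langle\mathbf c,\mathbf r_j\rangle$ does not reduce the absolute value. Combine this with (7) and (8). ∎

**Lemma 6** *If a live atom has $\|\mathbf r_j\|>\rho$, then Step 2 finds a direction, except with probability $e^{-h}$.*

*Proof.* Apply Lemma 5 to $\mathbf r_j/\|\mathbf r_j\|$. With probability at least $p/5$, a sample has $|\langle\mathbf r_j,\mathbf R\rangle|\ge\rho^2/2$. The batch contains such a sample except with probability $e^{-h}$.

Its normalized residual $\mathbf c$ satisfies $|\langle\mathbf c,\mathbf r_j\rangle|\ge\rho/(6h)\ge a\rho+\sigma$. A second use of Lemma 5 gives $\mathbb P(|Z|\ge a)\ge p/5$, so $\mathbf c$ passes the test. ∎

Thus a stage ends only when all live residuals are at most $\rho$. This preserves the invariant and, with (8), proves part (b).

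### Errors require two sources

Fix a neuron just before its threshold is drawn. Write
$$z_j=\langle\mathbf c,\mathbf r_j\rangle/\rho,\qquad f_j=f(z_j),\qquad f_0=f(\sigma/\rho)\le V,\qquad F=f_0+p\sum_{j\text{ live}}f_j.$$
The index $0$ represents the noise. The function $f$ satisfies
$$1+f(y+y')\le(1+f(y))(1+f(y'))\qquad(y,y'\ge0).\tag{9}$$

On the event of Lemma 5, (9) gives $f_j\le2f(Z)+f_0$. Sum over live $j$ and use $|S|\le h$ on clean samples. This yields $\frac p5\sum_{j\text{ live}}f_j\le5hV$, and so
$$F\le h^2V.\tag{10}$$
An atom that fires the neuron has $f_j\ge\lambda\tau\ge1/h$. The live atoms that fire it therefore have mass at most $hF\le h^{-63}$. This proves part (c).

**Lemma 7** *For every live $j$,*
$$\mathbb E_\theta H_j(t)\le qh^5Vf_j+qh^7V^2.$$

*Proof.* Fix a clean sample with $S\neq\emptyset$. Let $i\in S$ maximize $|z_i|$, and put
$$I=\sigma/\rho+\sum_{l\in S\setminus\{i\}}|z_l|.$$
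Suppose $\theta>I$ and $\big|\theta-|z_i|\big|>I$. Then no atom of $S$ other than $i$ fires, and the sample has the same output as $x_i\mathbf d_i$. An error therefore requires $\theta\le I$ or $\big|\theta-|z_i|\big|\le I$. By (2) and (9), these thresholds have total probability at most
$$3q(1+f_i)f(I).$$

An error also requires $|z_i|+I\ge\tau$. In that case $|z_i|\ge\tau/(2h)$, so $f_i\ge1/(2h^2)$ and $1+f_i\le3h^2f_i$. Expanding $f(I)$ by (9), we obtain
$$\mathbb P_\theta(\text{error})\le9qh^2f_if(I)\le9qh^2\sum_{\substack{U\subseteq S\cup\{0\}\\|U|\ge2}}\ \prod_{l\in U}f_l.$$

Now average over samples conditioned on $j\in S$. Only live atoms contribute, and they are present independently. The subsets containing $j$ contribute at most $f_j(e^F-1)\le2Ff_j$. The other subsets contribute at most $e^F-1-F\le F^2$. Finish with (10). ∎

### Summing over the neurons

Fix $j$, and sum over the neurons built while $j$ is live and the analysis has not stopped.

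The firings of $j$ and the stage boundaries divide these neurons into at most $2L$ intervals. Within an interval, $\mathbf r_j$ changes only by projections. Since $\mathbf c_t\in\operatorname{range}\Pi_t$, we have there $z_j(t)=\langle\mathbf c_t,\mathbf y\rangle$ for a single vector $\mathbf y$ of norm at most $2$. By (5) and Cauchy–Schwarz,
$$\sum_tz_j(t)^2\le16Lh^2\eta T,\qquad \sum_t|z_j(t)|\le4h^{3/2}VT.$$

Atom $j$ fires at most $L$ times, and $qVT\le2h^{10}$. So (6) gives
$$\mathbb E\sum_tqf_j(t)\le L+16h^{29/2}\le h^{15}.$$
Lemma 7 now yields
$$\mathbb E\sum_tH_j(t)\le h^{20}V+2h^{17}V\le2h^{-46}.$$

By Markov's inequality, $j$ ceases to be live with probability at most $20h^{-46}\le h^{-45}$. Also $\mathbb E\Delta\le2sh^{-46}\le2h^{-45}$, so $\Delta$ exceeds $h^{-44}$ with probability at most $2/h$.

Call the run good if it does not abort and the analysis never stops. This has probability at least $1-5/h$, and (7) gives part (a). ∎

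## Proof of Theorem 2

For large $C_1$, the hypotheses of Theorem 1 hold. Also $\rho_*\le\gamma h^{-111}$ and $p\le h^{-219}$.

Fix a good encoder. Flip the signs of atoms so that each codeword is its chosen representative. Below, "with high probability" means that failure has probability $\mathrm{poly}(N,M)e^{-h}$.

### Codewords

**Lemma 8** *There is a set $J_0$ of mass at most $h^{-11}$ such that the codewords of any $\kappa L+1$ or fewer live atoms outside $J_0$ are linearly independent.*

*Proof.* Put $r_0=\kappa L+1$ and $t_0=\dim\ker\Pi\le h^{144}$, where $\Pi$ is the final projector. Call a set of at most $r_0$ atoms *degenerate* if it supports a unit vector $\mathbf z$ with $\|\Pi\mathbf D\mathbf z\|\le\rho_*\sqrt{r_0}$.

Suppose there were $t_0+1$ disjoint degenerate sets. Some unit combination $\mathbf z$ of their vectors would satisfy $(\mathbf I-\Pi)\mathbf D\mathbf z=0$. It would have at most $r_0(t_0+1)\le h^{208}$ nonzeros, and $\|\mathbf D\mathbf z\|\le\rho_*h^{104}<\gamma$. This contradicts (3).

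Let $J_0$ be the union of a maximal disjoint family of degenerate sets. Its mass is at most $ph^{208}\le h^{-11}$.

Write $\rho_t$ for the scale of neuron $t$. Every live atom satisfies
$$\Pi\mathbf d_j=\Pi\sum_t\tau\rho_tw_{j,t}\mathbf c_t+\mathbf r_j,\qquad\|\mathbf r_j\|\le\rho_*.$$
Hence any set of at most $r_0$ live atoms with dependent codewords is degenerate, and so meets $J_0$. ∎

In particular, the live codewords outside $J_0$ are nonzero and distinct up to sign.

With high probability, every live codeword is a candidate. Indeed, a pair $(\mathbf b,\mathbf b')$ consists of two clean samples containing $j$ with probability at least $0.64p^2$. Given that both contain $j$, the chance that another live atom of $\mathbf b'$ fires a neuron in $\operatorname{supp}\mathbf o(\mathbf b)$ is at most $Lh^{-63}$. So each pair produces $\mathbf w_j$ with probability at least $p^2/2$.

### Parsing

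A pattern $A$ *straddles* a set of atoms if $\operatorname{supp}A$ is covered by the codeword supports of at most $h$ live atoms of the set, but by no single one of its live atoms. The idea of the next lemma is that a cover by several atoms becomes superlinearly more likely when samples are pooled.

**Lemma 9** *A nonzero candidate $A$ straddles $S$ with probability at most*
$$(2h/\kappa)^2\,(3u(A)+e^{-h}).$$
*The same bound holds for $S\setminus\{j\}$, conditionally on $j\in S$.*

*Proof.* Let $\mathcal M$ be the family of inclusion-minimal covers of $\operatorname{supp}A$ by live atoms that have size between $2$ and $h$. Both probabilities are at most $\sum_{U\in\mathcal M}p^{|U|}$.

Take $\kappa$ independent samples with supports $S_1,\dots,S_\kappa$. Give weight $h^{-|U|}$ to each pair $(U,\iota)$ with the following properties: $U\in\mathcal M$, the map $\iota:U\to[\kappa]$ is injective, and sample $\iota(l)$ is clean and contains $l$ for every $l\in U$. Let $X$ be the total weight. By Theorem 1(a),
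$$\mathbb EX\ge\sum_{U\in\mathcal M}\Big(\frac{0.8p(\kappa-h)}h\Big)^{|U|}\ge\Big(\frac\kappa{2h}\Big)^2\sum_{U\in\mathcal M}p^{|U|}.$$

Let $n$ count the pairs $(i,l)$ such that $l\in S_i$ is live and $\operatorname{supp}\mathbf w_l$ meets $\operatorname{supp}A$. It is a sum of independent indicators, with mean at most $\kappa Lh^{-63}=1$ by Theorem 1(c).

Each $(U,\iota)$ is a distinct subset of these pairs, so $X\le(1+1/h)^n$. Moreover, $X=0$ unless the $\kappa$ codes cover $\operatorname{supp}A$. Hence
$$\mathbb EX\le e\,u(A)+e^{-2h}\,\mathbb Ee^{3n}\le3u(A)+e^{-h}.\qquad∎$$

Since $\Psi\le L^2$ and each addition gains at least $p/8$, we have $|\mathcal L|\le8L^2/p$. Every listed pattern has $u(A)\le3B\kappa p$. Lemma 9 therefore gives
$$\mathbb P(\text{some listed pattern straddles }S)\le320L^2h^2B/\kappa\le h^{-13}.\tag{11}$$

Let $\mathcal G$ be the set of live atoms outside $J_0$ whose codewords are listed. Call a sample *exact* if it is clean, no listed pattern straddles $S$, and $S\subseteq\mathcal G$.

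On an exact sample, every listed pattern that occurs is supported within one of the disjoint codewords of $S$. These codewords are themselves listed. So the parser returns $\widehat{\mathbf x}=\mathbf x$, where atom $j$ is identified with $\mathbf w_j$.

**Lemma 10** *The complement of $\mathcal G$ has mass at most $4h^{-11}$. A sample is exact with probability at least $1-h^{-10}$.*

*Proof.* Consider the live atoms outside $J_0$. By Lemma 8, at most $\kappa L$ of their codewords are supported in any given union of $\kappa$ code supports. Thus $\sum_ju(\mathbf w_j)\le\kappa L$. Those that are not rare have $u(\mathbf w_j)>B\kappa p$, so their mass is at most $L/B=h^{-11}$.

Suppose next that $\mathbf w_j$ is rare but unlisted. In a clean, unstraddled sample containing $j$, every occurring listed pattern that meets $\operatorname{supp}\mathbf w_j$ has strictly smaller support. Adding $\mathbf w_j$ would gain at least $1$ on that sample. Since its expected gain is at most $p/2$,
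$$\mathbb P(j\in S,\ \text{the sample is unclean or straddled})\ge p/2.$$
Summing over these atoms bounds their mass by $2h(h^{-43}+h^{-13})+2Me^{-h}\le h^{-11}$.

Adding the masses of $J_0$ and of the atoms that are not live proves the first claim. The second follows from Theorem 1(a) and (11). ∎

### Recovering most atoms

Define
$$\mathcal G'=\big\{j\in\mathcal G:\ \mathbb P(\text{not exact, and }x_j\ne0\text{ or }\widehat x_j\ne0)\le h^{-2}p\big\}.$$
The probabilities in this definition sum over $j\in\mathcal G$ to at most $\mathbb E[(|S|+h)\mathbf 1_{\text{not exact}}]\le3h^{-9}$. So the complement of $\mathcal G'$ has mass at most $h^{-6}$.

**Lemma 11** *After Step C, $\|\mathbf g_j-\mathbf d_j\|\le\rho_*$ for every $j\in\mathcal G'$. The list $\mathcal L'$ contains $\mathcal G'$ and at most $2h^{-6}/p$ other patterns.*

*Proof.* Suppose all errors on $\mathcal G'$ are at most $\beta$, as they are initially. Fix $j\in\mathcal G'$. Compare the integrand of (4) with
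$$x_j\sum_{l\in\mathcal G'}x_l(\mathbf d_l-\mathbf g_l),$$
whose mean is $p(\mathbf d_j-\mathbf g_j)$.

On exact samples with $S\subseteq\mathcal G'$, clipping is inactive and the two variables differ by $x_j\mathbf e$. On other samples both vanish unless $x_j\ne0$ or $\widehat x_j\ne0$. This exceptional event has probability at most $p(h^{-2}+h^{-6})$. On it, the difference has norm at most $(2h+|S|)\beta$.

The new error is therefore at most
$$\beta/8+\sigma+6\beta/h+M\beta e^{-h}/p\le\beta/2.$$
The first claim follows by induction.

Each $j\in\mathcal G'$ is used by the parser with probability at least $p(1-h^{-2})$, so it is retained. Every retained pattern is used with probability at least $p/4$. A pattern outside $\mathcal G$ is used only on samples that are not exact, so at most $4h^{-9}/p$ such patterns are retained. Finally, $|\mathcal G\setminus\mathcal G'|\le h^{-6}/p$. ∎

### Recovering the remaining atoms

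**Lemma 12** *With high probability, Step D outputs a vector within $2h\rho_*$ of $\pm\mathbf d_j$ for every live $j$. Moreover, each of its outputs is within $6h\rho_*$ of some signed atom.*

*Proof. Every live atom is found.* Fix a live $j$ and take $A=\mathbf w_j$, which may be zero. Call a sample *useful* if it is clean, $j\in S$, $S\setminus\{j\}\subseteq\mathcal G'$, and no listed pattern straddles $S\setminus\{j\}$.

On a useful sample, the parser returns exactly the coefficients on $S\setminus\{j\}$. Thus $\|\mathbf v(\mathbf b)-x_j\mathbf d_j\|\le2h\rho_*$.

Scan the batch, selecting useful samples whose sets $S\setminus\{j\}$ are pairwise disjoint. Until $hm$ are selected, the atoms already used have mass at most $h^2mp\le2h^{-2}$. So the next sample is selected with probability at least
$$p\,(0.8-h^{-6}-h^{-13}-2h^{-2})\ge p/2.$$
By the Chernoff bound, $hm$ samples are selected with high probability.

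Take one of them as $\mathbf b_0$. Its collection contains all $hm$ of them. Any member of the greedy subcollection equals or conflicts with at most $h$ of these samples. By maximality, the subcollection has at least $m$ members. Also $\|\mathbf v(\mathbf b_0)\|\ge\gamma-2h\rho_*\ge\gamma/2$, so this vector is output.

*Every output is near an atom.* With high probability, all samples in the batch have $|S|\le h$, and no pair of atoms appears together in $m/4$ samples. The second fact follows from the Chernoff bound, because the expected count is at most $9hmp$ and $m\ge h^{200}$.

Consider an output $\mathbf v$ and its subcollection. Since the parses are disjoint, at most $2h^{-6}/p\le m/4$ members use a pattern outside $\mathcal G'$. For every other member, $\mathbf D(\mathbf x-\widehat{\mathbf x})$ is within $6h\rho_*$ of $\pm\mathbf v$.

The vectors $\mathbf x-\widehat{\mathbf x}$ are integral and $2h$-sparse, and $12h\rho_*<\gamma$. By (3), they all equal one vector $\mathbf z$, up to sign.

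At most $2h$ of the disjoint parses meet $\operatorname{supp}\mathbf z$. In the remaining samples, of which there are at least $m/4$, $\mathbf x$ agrees with $\pm\mathbf z$ on $\operatorname{supp}\mathbf z$. So $\mathbf z$ has at most one nonzero entry, and that entry is $\pm1$. Finally $\mathbf z\ne0$, because $\|\mathbf v\|\ge\gamma/2$. ∎

### Voting and decoding

Fix an atom $j$. With probability at least $1-6/h$, a run has a good encoder, $j$ is live, and all the conclusions above hold. The probability that this fails in at least half of the $h$ runs is at most $2^h(6/h)^{h/2}\le M^{-2}$. So, with probability at least $1-1/M$, it holds in a majority of the runs for every $j$.

On this event, every atom has a kept approximation. Every kept vector is close to an output of a successful run, and hence within $18h\rho_*\le\epsilon$ of a signed atom. By (3), distinct atoms are at least $\gamma>72h\rho_*$ apart, up to sign. Exactly one vector per atom therefore survives. This proves part (a).

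To decode $\mathbf b$, apply the parser of Step B from each run. Replace each pattern $A$ by the signed column of $\widehat{\mathbf D}$ nearest to $\mathbf g_A$. This gives an integer vector $\widetilde{\mathbf x}$ with $\|\widetilde{\mathbf x}\|_1\le h$. Return any such vector that satisfies $\|\mathbf b-\widehat{\mathbf D}\widetilde{\mathbf x}\|\le\gamma/2$.

Suppose $|S|\le h$. Since $18h^2\rho_*+\sigma<\gamma/2$, the true $\mathbf x$ passes this test, and by (3) no other such vector does. A successful run proposes $\mathbf x$ whenever the sample is exact and $S\subseteq\mathcal G'$. This has probability at least $1-h^{-10}-h^{-6}\ge1-h^{-5}$, which proves part (b).

Every step has cost polynomial in $N$, $M$ and $h$, and $h\le M$. ∎

## Proof of Corollary 3

Take $h=\lceil C_1(s+\log(NM/\epsilon))\rceil=O(N^{1/250})$. Then $r\log M=o(N)$. All columns have norm at most $1$, except with probability $Me^{-\Omega(N)}$.

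Fix $r$ columns and condition on all but one. The distance from that column to the span of the others is the norm of a shifted Gaussian in at least $N/2$ dimensions. By Anderson's inequality and the chi-square lower tail, this distance is at least $\nu/4$, except with probability $e^{-\Omega(N)}$.

A union bound over at most $rM^r$ choices shows that, for every $r$-column submatrix, each row of the pseudoinverse has norm at most $4/\nu$. Thus (3) holds with $\gamma=\nu/(4\sqrt r)\ge\epsilon$. Also $\sigma\le\epsilon/N\le\epsilon/r$, so Theorem 2 applies. ∎

## References

[1] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *ICML*, 2010.

[2] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," in *ICLR*, 2019.

[3] B. Xin, Y. Wang, W. Gao, D. Wipf, and B. Wang, "Maximal sparsity with deep networks?," in *NIPS*, 2016.

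[4] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[5] M. Aharon, M. Elad, and A. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, 2006.

[6] C. Garfinkle and C. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, 2019.

[7] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *COLT*, 2012.

[8] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *COLT*, 2014.

[9] S. Arora, R. Ge, T. Ma, and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," in *COLT*, 2015.

[10] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," in *FOCS*, 2018.

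[11] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *STOC*, 2015.

[12] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *STOC*, 2014.

[13] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, "Smoothed analysis of tensor decompositions," in *STOC*, 2014.

[14] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," in *COLT*, 2019.

[15] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

[16] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," in *NeurIPS*, 2023.

[17] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *FOCS*, 1996.
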